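# Slow Rates of Estimation for Gibbs Image Models with Long-Range Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating one parameter of a homogeneous, finite-state Gibbs field from a single picture whose surroundings are not seen. Take a finite-range family in which a spin-flip symmetry is broken throughout an interval of parameters, and any sequence $r_n\to0$. We construct an arbitrarily small, known, summable perturbation after which every estimator fails to attain the rate $r_n$, at almost every parameter in a given compact subinterval and in every stationary Gibbs state. Pseudolikelihood remains consistent if the family is identifiable. We also treat the Ising model on $\mathbb Z^d$ with known couplings $\beta|s-t|^{-\alpha}$, $\alpha>d$. Under worst-case surroundings, the minimax error for its external field, from a picture of radius $n$, is of exact order $n^{-d/2}+(n\log n)^{d-\alpha}$.

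## 1. Introduction

A texture model is usually fitted to one training patch, cut from a larger scene. The natural asymptotic question is therefore what happens as the patch grows. Geman and Graffigne [13] proved that Besag's maximum pseudolikelihood estimator [2] is consistent in this limit for every identifiable homogeneous model with finitely many states and finite range. Their theorem needs no assumption on boundary conditions, stationarity, or phase transitions. They remark that it should extend to more general potentials.

The theorem has since been improved in two directions. For finite range, the error has the classical order $N^{-1/2}$, where $N$ is the number of pixels, and there is a central limit theorem that ignores phase transitions (see [10 and 16]). For infinite range, consistency survives for summable interactions, again whatever the phase, and even with degraded data (see [8 and 9]).

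We ask how far the two improvements can be combined. Coeurjolly and Lavancier [7] obtain the classical rate for point processes whose pair potential decays fast enough. Chatterjee [6] and Bhattacharya and Mukherjee [3] allow very general pair couplings, but observe every spin that interacts with the sample. The impossibility results in [3] concern mean-field models that change with $N$. We know of no earlier lower bound excluding the classical rate for a fixed, identifiable, homogeneous, summable family when the picture is observed without degradation.

We give two such bounds. The first shows that no rate at all can be added to the consistency theorem for summable interactions. This is so even for stationary Gibbs states, at almost every parameter in an interval, and for models arbitrarily close to the low-temperature Ising model. In the example, coexisting phases arrange themselves into very long waves. These shift the parameter slightly, by an amount that depends on where the patch was cut, and the patch does not reveal where that was. The second bound is for power-law couplings and worst-case surroundings, and we match it with an estimator. When $d<\alpha<3d/2$, this estimator improves on pseudolikelihood by a power of $\log n$.

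In §2 we set out the models and record what pseudolikelihood achieves. §3 contains the example with arbitrarily slow rates, and §4 the exact rate for power laws.

## 2. Gibbs image models

*Image models.* Let $S=\mathbb Z^d$, $S_n=\{-n,\dots,n\}^d$ and $N=|S_n|$. Site variables take values in a finite set $\Omega$, and $T_s$ is the shift by $s$ on $\Omega^S$. A function is *local* if it depends on finitely many sites.

A *potential* is a function $U=\sum_i f_i$, where $f_i$ depends on at most $k_i\ge1$ sites and
$$\sum_i k_i^2\|f_i\|_\infty<\infty .$$
The infimum of this sum over all representations is $\|U\|$, so $\|U\|_\infty\le\|U\|$. The energy of a picture $x$ is, formally, $-\sum_tU(T_tx)$. In terms of clique functions $V_c$, our condition reads $\sum_{c\ni0}|c|\,\|V_c\|_\infty<\infty$, which is stronger than absolute summability.

Write $x^{s,a}$ for $x$ with the value $a$ placed at $s$. Fix $a_0\in\Omega$ and put
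$$U_s(a,x)=\sum_t\{U(T_tx^{s,a})-U(T_tx^{s,a_0})\}.$$
If $\operatorname{osc}_t$ denotes the largest change caused by altering site $t$, then
$$|U_s|\le2\|U\|,\qquad \sum_t\operatorname{osc}_tU_s(a,\cdot)\le4\|U\|.\tag{2.1}$$
A *Gibbs state* for $U$ is the law of a field $X$ with local characteristics
$$\Pr(X_s=a\mid X_t,\ t\ne s)\ \propto\ \exp U_s(a,X).\tag{2.2}$$

We study families $U+\theta\Psi$, where $U$ is known, $\Psi$ is known and local, and $\theta$ is real. An *estimator* $\hat\theta_n$ is any function of $\{X_s\}_{s\in S_n}$. Throughout, $c$ and $C$ are positive constants that may change from line to line.

*Pseudolikelihood.* Identifiability in the sense of [13] involves $\Psi$ alone.

DEFINITION. $\Psi$ is *identifiable* if $\Psi_0(\cdot,x)$ is nonconstant for some $x$.

With infinite range, $U_s$ cannot be computed from the picture, so we replace it by a computable surrogate $\tilde U_s$. Given a cube $B$ and a compact interval $I$, let $\hat\theta$ maximize over $I$ the function
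$$L(\theta)=\sum_{s\in B}\log\frac{\exp\{\theta\Psi_s(X_s,X)+\tilde U_s(X_s,X)\}}{\sum_a\exp\{\theta\Psi_s(a,X)+\tilde U_s(a,X)\}}.$$
The following bound combines the pattern count of [13] with a variance estimate of the kind used in [6 and 10].

**PROPOSITION.** *Let $\Psi$ be identifiable. Suppose that the local characteristics of $X$ at the sites of $B$ are those of a potential $V$. Suppose also that, for some $\theta_0\in I$, almost surely $|V_s-\theta_0\Psi_s-\tilde U_s|\le\tau$ for all $s\in B$ and $a\in\Omega$. Then*
$$E|\hat\theta-\theta_0|\le C(|B|^{-1/2}+\tau),$$
*where $C$ depends only on $d,\Omega,\Psi,I$ and a bound for $\|V\|$.*

PROOF. We may assume that $\tau\le1$ and that $B$ is large. Let $g_s$ be $\Psi_s(X_s,X)$ minus its conditional mean given the other sites. By (2.1), $\sum_t\operatorname{osc}_tg_s\le C$. Since $g_s$ is orthogonal to every function not involving $X_s$, we have $|Eg_sg_t|\le C\operatorname{osc}_sg_t$. Hence $E(\sum_Bg_s)^2\le C|B|$. Also $|L'(\theta_0)-\sum_Bg_s|\le C\tau|B|$.

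On $I$ we have $L''\le-cD$, where $D$ counts the sites $s\in B$ at which $\Psi_s(\cdot,X)$ is nonconstant. A certain finite pattern around $s$ guarantees this property. Place $c|B|$ disjoint windows for that pattern inside $B$. By (2.1) and (2.2), each window shows the pattern with conditional probability at least $c$, given the other windows. Comparison with a binomial variable gives $\Pr(D<c|B|)\le C/|B|$. Off this event, $|\hat\theta-\theta_0|\le C|L'(\theta_0)|/|B|$. ∎

Take $B=S_{\lfloor n/2\rfloor}$, and form $\tilde U_s$ by filling the unseen sites with $a_0$. Then $\tau\to0$, by continuity of $U_0$. Thus pseudolikelihood is consistent, uniformly over $\theta\in I$ and over all Gibbs states. If the surroundings were revealed we could take $\tau=0$, and the error would be $O(N^{-1/2})$.

*Variational principle.* For a stationary measure $\nu$, let $H(\nu)$ be its entropy per site. The function $H$ is affine and upper semicontinuous. For finite $\Lambda$, the Shannon entropy satisfies $\operatorname{Ent}(X_\Lambda)\ge|\Lambda|H(\nu)$. The *pressure*
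$$P(U)=\max_\nu\{H(\nu)+\nu(U)\}$$
is convex, increasing, and 1-Lipschitz in the supremum norm. The stationary Gibbs states of a potential $U$ are exactly the maximizers (see [14, Chapter 15]).

Call a stationary measure $\nu$ *$\eta$-optimal* for $U$ if $H(\nu)+\nu(U)\ge P(U)-\eta$. An optimal measure for $U$ is $2\|U-U'\|_\infty$-optimal for $U'$.

## 3. Arbitrarily slow rates

*Labels.* Let each site carry a grey level and a binary label: $x_s=(y_s,\sigma_s)$ with $\sigma_s=\pm1$. We allow there to be only one grey level. A function is *even* if it is unchanged when all labels are reversed.

**THEOREM 1 (NO RATE OF CONVERGENCE).** *Let $U^0$ and $\Psi$ be even local functions. Suppose there are $\rho_1>0$ and an open interval $J$ such that, for each $\theta\in J$, some stationary Gibbs state $\mu$ of $U^0+\theta\Psi$ has $\mu(\sigma_0)\ge\rho_1$. Let $I\subset J$ be a compact interval, let $\varepsilon>0$, and let $0<r_n\to0$.*

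*Then there are an even potential $W$ with $\|W\|<\varepsilon$ and integers $n_1<n_2<\cdots$ with the following property. For every sequence of estimators $\hat\theta_n$, and for Lebesgue-almost every $\theta\in I$,*
$$\lim_{k\to\infty}\ \sup_\mu\ \mu\big(|\hat\theta_{n_k}-\theta|\le r_{n_k}\big)=0,$$
*where the supremum is over all stationary Gibbs states of $U^0+W+\theta\Psi$.*

REMARKS. (1) For $d\ge2$ the hypothesis holds for the nearest-neighbor Ising model, with $\theta$ the inverse temperature and $I$ above its critical value. It also holds for any finite-range pixel model, such as the texture model of [13], accompanied by independent low-temperature Ising labels. The estimator sees the labels and knows $W$.

(2) If $\Psi$ is identifiable, the Proposition applies to the perturbed family. Pseudolikelihood is then consistent, and it would have error $O(N^{-1/2})$ if the surroundings were seen.

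(3) Constant estimators show that "almost every" cannot be replaced by "every."

(4) Several ingredients are classical. Lemma 1 is a version of the van der Waals limit of Lebowitz, Penrose and Gates [12 and 17]. Weak long-range terms are known both to create phase coexistence [15] and to destroy it [4]. Widely separated block sizes appear in Bramson and Kalikow [5]. Lemma 4 is a quantitative form of the generic differentiability of the pressure [15].

PROOF OF THEOREM 1. By rescaling $\theta$ we may assume $|\Psi|\le1$. The property that we carry from one scale to the next is an approximate coexistence of phases.

DEFINITION. An even local function $U$ is *$(\rho,\eta)$-flat* on an interval if, for each $\theta$ in that interval, some $\eta$-optimal measure for $U+\theta\Psi$ has label mean at least $\rho$.

In that case every label mean in $[-\rho,\rho]$ is attained by an $\eta$-optimal measure, since we may reverse the labels and take mixtures.

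For integers $M\ge1$ and $\ell\ge2$, consider the blocks
$$B_j=\{0,\dots,\ell^2-1\}^d+j\ell^3e_1,\qquad j=1,\dots,M.$$
Let $Q(a,b)$ be a polynomial in $a,b\in[-1,1]^M$. Let $Q_\ell$ be the local function obtained by substituting for $a_j$ and $b_j$ the averages of $\Psi\circ T_s$ and of $\sigma_s$ over $s\in B_j$. Each monomial becomes an average of products of translates of $\Psi$ and $\sigma_0$. So, for $Q$ of degree at most four,
$$\|Q_\ell\|\le C\times(\text{sum of the absolute coefficients of }Q),\tag{3.1}$$
where $C$ depends only on $\Psi$. For stationary measures $\nu_1,\dots,\nu_M$ put
$$\Gamma(U;\nu_1,\dots,\nu_M)=\frac1M\sum_j\{H(\nu_j)+\nu_j(U)\}+Q\big((\nu_j(\Psi))_j,(\nu_j(\sigma_0))_j\big).$$

A *bounded family* is a uniformly bounded set of functions, all depending on one finite set of sites. We first state four lemmas, then deduce the theorem, and then prove the lemmas. In all of them $0<\rho\le1$ and $\lambda,\eta>0$.

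**LEMMA 1.** *Suppose that $Q$ is invariant under simultaneous cyclic shifts of $a$ and $b$. As $\ell\to\infty$:*

(a) *$P(U+Q_\ell)\le\sup\Gamma(U;\nu_1,\dots,\nu_M)+o(1)$.*

(b) *For any $\nu_1,\dots,\nu_M$ there is a stationary $\mu$ with $\mu(\sigma_0)=M^{-1}\sum_j\nu_j(\sigma_0)$ and*
$$H(\mu)+\mu(U+Q_\ell)\ge\Gamma(U;\nu_1,\dots,\nu_M)-o(1).$$

*The errors are uniform in the $\nu_j$, and in $U$ within a bounded family.*

**LEMMA 2.** *Let $K_\ell$ be the function $Q_\ell$ for $M=1$ and $Q=\lambda b_1^2$. If $U$ is $(\rho,\lambda\rho^2/2)$-flat on a compact interval, then $U+K_\ell$ is $(\rho/2,\eta)$-flat there for all large $\ell$. One $\ell$ serves for all such $U$ in a bounded family.*

Given a local function $F$, a number $\delta>0$, and an event $E$ determined by the picture on $S_n$, write
$$g_E(u)=\frac{P(F+\delta1_E+u\Psi)-P(F+u\Psi)}{\delta}\in[0,1].$$

**LEMMA 3.** *Let $F$ be $(\rho/2,\eta)$-flat on a compact interval $I'$, and let $I''$ be $I'$ shortened by $\lambda$ at each end. Put $A_0=\lambda(\rho/8)^6/64$. Given $n$, $\delta>0$ and $\zeta\in(0,1)$, there is an even local function $R$ with $\|R\|\le C\lambda$, where $C$ depends only on $\Psi$, such that:*

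(a) *$F+R$ is $(\rho/16,2\eta)$-flat on $I''$.*

(b) *If $\theta\in I''$ and $\mu$ is $\tau$-optimal for $F+R+\theta\Psi$, then every event $E$ on $S_n$ satisfies*
$$\mu(E)\le\frac{\tau+2\eta}{\delta}+2\zeta+\frac1{A_0\zeta}\int_{I'}g_E(u)\,du .$$

Reversal of labels divides the pictures on $S_n$ into $m=|\Omega|^N/2$ pairs, which we call $O_1,\dots,O_m$.

**LEMMA 4.** *Let $G$ be local, $I'$ a compact interval, $h>0$, and $\delta=h/m^2$. There are an even function $Z$ of the picture on $S_n$, with $0\le Z\le h$, and numbers $v_i\ge0$ with $\sum_iv_i\le2|I'|$, having the following property. For $F=G+Z$ and every union $E$ of pairs,*
$$\int_{I'}g_E(u)\,du\le\sum_{O_i\subset E}v_i .$$

*The construction.* Let $C_0\ge1$ be large enough that the bounds in (3.1) and Lemma 3 give $\|K_\ell\|+\|R\|+\lambda\le C_0\lambda$. Choose $\lambda_1>0$ with $2C_0\lambda_1<\varepsilon$ and
$$I_0=I+[-2\lambda_1,2\lambda_1]\subset J.$$
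Put $\rho_k=16^{1-k}\rho_1$. We shall choose $\lambda_{k+1}\le\lambda_k/2$, and let $I_k$ be $I_{k-1}$ shortened by $\lambda_k$ at each end. Thus every $I_k$ contains $I$.

Suppose that $U^{k-1}$ is $(\rho_k,\lambda_k\rho_k^2/4)$-flat on $I_{k-1}$. For $k=1$ this follows from the hypothesis. Write $\lambda=\lambda_k$, $\rho=\rho_k$ and $\zeta=2^{-k}$, and take $A_0$ from Lemma 3. Choose $n=n_k$, larger than its predecessor, so that
$$8r_n|I_0|\le A_0\zeta^3.\tag{3.2}$$
Then set, in this order,
$$h=\frac{\lambda\rho^2}{4N^2},\quad\delta=\frac h{m^2},\quad\tau_k=\frac{\zeta\delta}3,\quad\lambda_{k+1}=\min\Big\{\frac\lambda2,\frac{\tau_k}{4C_0}\Big\},\quad\eta=\frac{\lambda_{k+1}\rho_{k+1}^2}8 .$$
Note that $\eta\le\tau_k$.

Every even function $Z$ on $S_n$ with $0\le Z\le h$ has $\|Z\|\le\lambda$, and makes $U^{k-1}+Z$ a $(\rho,\lambda\rho^2/2)$-flat function on $I_{k-1}$. By Lemma 2 there is one $\ell$ for which all the functions $U^{k-1}+K_\ell+Z$ are $(\rho/2,\eta)$-flat on $I_{k-1}$.

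Now choose $Z$ by Lemma 4, with $G=U^{k-1}+K_\ell$ and $I'=I_{k-1}$. Choose $R$ by Lemma 3, with $F=G+Z$, and put $U^k=F+R$. Then $\|U^k-U^{k-1}\|\le C_0\lambda_k$, and Lemma 3(a) supplies the hypothesis for the next stage.

Let $W=\sum_k(U^k-U^{k-1})$. Then $\|W\|<\varepsilon$, and
$$\|U^0+W-U^k\|_\infty\le2C_0\lambda_{k+1}\le\tau_k/2 .$$
Hence every stationary Gibbs state $\mu$ of $U^0+W+\theta\Psi$ is $\tau_k$-optimal for $U^k+\theta\Psi$.

*The lower bound.* Fix an estimator and a stage $k$. Let $E_\theta$ be the union of those pairs $O_i$ that contain a picture with $|\hat\theta_n-\theta|\le r_n$. Lemmas 3(b) and 4 give, for $\theta\in I$,
$$\sup_\mu\mu(|\hat\theta_n-\theta|\le r_n)\le3\zeta+\frac1{A_0\zeta}\sum_{O_i\subset E_\theta}v_i .$$
A given pair lies in $E_\theta$ only for a set of $\theta$ of measure at most $4r_n$. By (3.2), the last term therefore has integral at most $\zeta^2$ over $\theta$. So the left side is at most $4\cdot2^{-k}$ outside a set of parameters of measure at most $2^{-k}$. The Borel–Cantelli lemma gives the theorem. ∎

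PROOF OF LEMMA 1. (a) Let $\mu$ be stationary. In the averages of $U$ and $\Psi$ over $B_j$, replace the values outside $B_j$ by $a_0$. This changes the averages by $O(\ell^{-2})$. Let $Y$ be the resulting vector $(a,b)$. Because $\Psi$ takes finitely many values, $Y$ takes at most $\ell^C$ values. Therefore
$$M|B_1|H(\mu)\le\operatorname{Ent}(X_{B_1\cup\dots\cup B_M})\le C\log\ell+\sum_j\operatorname{Ent}(X_{B_j}\mid Y).$$

For each $j$ and each value $y$ of $Y$, tile $S$ with independent copies of the conditional law of $X_{B_j}$ given $Y=y$. Shift the tiling uniformly at random, and call the resulting stationary measure $\nu_{j,y}$. Its entropy per site is $\operatorname{Ent}(X_{B_j}\mid Y=y)/|B_j|$. Its means of $U$, $\Psi$ and $\sigma_0$ are within $O(\ell^{-2})$ of the conditional means of the corresponding block averages. For $\Psi$ and $\sigma_0$, these conditional means are coordinates of $y$. It follows that
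$$H(\mu)+\mu(U+Q_\ell)\le E\,\Gamma(U;\nu_{1,Y},\dots,\nu_{M,Y})+o(1),$$
uniformly in $\mu$.

(b) Tile $S$ by cubes of side $\ell$ and fill them independently. In the slab $j\ell^3\le s_1<(j+1)\ell^3$, use the marginal of $\nu_j$, with $j$ read modulo $M$. Shift uniformly over a period to obtain $\mu$.

The label mean of $\mu$ is as stated, and $H(\mu)\ge M^{-1}\sum_jH(\nu_j)$. Also $\mu(U)=M^{-1}\sum_j\nu_j(U)+O(1/\ell)$. With probability $1-O(1/\ell)$, the blocks $B_1,\dots,B_M$ lie inside consecutive slabs. Each block contains at least $(\ell-1)^d$ complete tiles. By Chebyshev's inequality, the block averages are then close in probability to a cyclic shift of $(\nu_j(\Psi),\nu_j(\sigma_0))_j$, uniformly in the $\nu_j$. The invariance of $Q$ gives (b). ∎

PROOF OF LEMMA 2. Let $\nu$ maximize $H(\nu)+\nu(U+\theta\Psi)+\lambda\nu(\sigma_0)^2$. By flatness the maximum is at least $P(U+\theta\Psi)+\lambda\rho^2/2$. Hence $\nu(\sigma_0)^2\ge\rho^2/2$, and by evenness we may take $\nu(\sigma_0)\ge\rho/2$. Jensen's inequality gives $\nu(K_\ell)\ge\lambda\nu(\sigma_0)^2$. By Lemma 1(a), this same $\nu$ is $o(1)$-optimal for $U+K_\ell+\theta\Psi$, uniformly in $U$ and $\theta$. ∎

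PROOF OF LEMMA 3. Put $q=\rho/8$ and $\kappa=q^4/16$, so that $A_0=\lambda\kappa q^2/4$. Take an integer $M\ge\max\{3,4\pi\lambda/(\delta\zeta)\}$, and let
$$u_j=(\cos(2\pi j/M),\ \sin(2\pi j/M)).$$
The mean and the first Fourier component of $b$ are
$$p=\frac1M\sum_jb_j,\qquad z=\frac2M\sum_jb_ju_j .$$
They satisfy $|p|\le1$ and $|z|\le2$. Define
$$D(p,z)=(p^2-q^2)^2+(|z|^2-q^2)^2,$$
$$Q(a,b)=\frac{\lambda\kappa\,p}M\sum_j(z\cdot u_j)\,a_j-\lambda D(p,z).$$
This polynomial has degree four. It is invariant under cyclic shifts and under $b\mapsto-b$. The sum of its absolute coefficients is at most $100\lambda$, whatever $M$ is. We take $R=Q_\ell$ with $\ell$ large, and (3.1) bounds its norm.

Fix $\theta\in I''$ and write $\theta_j=\theta+\lambda\kappa p\,(z\cdot u_j)$. For any local function $F'$,
$$\Gamma(F'+\theta\Psi;\nu_1,\dots,\nu_M)=\frac1M\sum_j\{H(\nu_j)+\nu_j(F'+\theta_j\Psi)\}-\lambda D(p,z),\tag{3.3}$$
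where $p$ and $z$ are computed from $b_j=\nu_j(\sigma_0)$. This is at most
$$\Phi(F')=\max_{|p|\le1,\,|z|\le2}\Big\{\frac1M\sum_jP(F'+\theta_j\Psi)-\lambda D(p,z)\Big\}.$$
Every maximizer satisfies
$$q/2\le|p|\le2q,\qquad q/2\le|z|\le2q.\tag{3.4}$$
Indeed, the average of the pressures is always within $2\lambda\kappa$ of $P(F'+\theta\Psi)$. The penalty $D$ vanishes when $|p|=|z|=q$, and is at least $9\kappa$ when (3.4) fails.

The functions $F+\delta1_E+\theta\Psi$, for $\theta\in I''$ and events $E$ on $S_n$, form a bounded family. Choose $\ell$ so that both errors in Lemma 1 are at most $\eta/2$ on this family. Then, for every $E$, including the empty event,
$$P(F+\delta1_E+R+\theta\Psi)\le\Phi(F+\delta1_E)+\eta/2.\tag{3.5}$$

Next let $(p,z)$ attain $\Phi(F)$. Changing both signs if necessary, assume $p>0$. By (3.4), the numbers $b_j=p+z\cdot u_j$ lie in $[-\rho/2,\rho/2]$. Their mean is $p$ and their first Fourier component is $z$. Since $\theta_j\in I'$, flatness provides measures $\nu_j$ that are $\eta$-optimal for $F+\theta_j\Psi$ and have $\nu_j(\sigma_0)=b_j$. By (3.3) and Lemma 1(b), some stationary $\mu_0$ has label mean $p\ge\rho/16$ and satisfies
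$$H(\mu_0)+\mu_0(F+R+\theta\Psi)\ge\Phi(F)-3\eta/2.\tag{3.6}$$
Together with (3.5) for the empty event, this proves (a).

For (b), use $\mu$ as a trial measure for the pressure in (3.5). With (3.6), this gives
$$\delta\mu(E)\le\Phi(F+\delta1_E)-\Phi(F)+2\eta+\tau .$$
Evaluate both maximands at a maximizer for $F+\delta1_E$. We obtain
$$\Phi(F+\delta1_E)-\Phi(F)\le\frac\delta M\sum_jg_E\big(\theta+A\cos(2\pi j/M-t_0)\big)$$
for some $t_0$, where $A=\lambda\kappa|p||z|\in[A_0,\lambda]$ by (3.4).

The function $g_E$ has Lipschitz constant at most $2/\delta$. By the choice of $M$, the average over $j$ is within $\zeta$ of $\pi^{-1}\int_0^\pi g_E(\theta+A\cos t)\,dt$. The values of $t$ with $\sin t\le\zeta$ contribute at most $\zeta$ to this expression. After the substitution $u=\theta+A\cos t$, the others contribute at most $(A_0\zeta)^{-1}\int_{I'}g_E$. ∎

PROOF OF LEMMA 4. For $t\in\mathbb R^m$ put $f(u,t)=P(G+\sum_it_i1_{O_i}+u\Psi)$. Let $\Delta=h/m$, and let $D_i^+(u,t)$ and $D_i^-(u,t)$ be the forward and backward difference quotients of $f$ in $t_i$, with step $\Delta$. Both lie in $[0,1]$.

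If $\nu$ attains the pressure $f(u,t)$, then $D_i^-(u,t)\le\nu(O_i)$. Hence $\sum_iD_i^-\le1$. Moreover $D_i^+(u,t)=D_i^-(u,t+\Delta e_i)$, so the averages of $D_i^+$ and $D_i^-$ over $t\in[0,h]^m$ differ by at most $\Delta/h=1/m$. The average of $\sum_iD_i^+$ is therefore at most $2$, for every $u$.

Consequently there is a $t\in[0,h]^m$ for which the numbers $v_i=\int_{I'}D_i^+(u,t)\,du$ have sum at most $2|I'|$. Put $Z=\sum_it_i1_{O_i}$. The function $\delta1_E$ is the average of $m$ functions, of which the $i$th is $\Delta1_{O_i}$ if $O_i\subset E$ and zero otherwise. Convexity of $P$ gives $g_E(u)\le\sum_{O_i\subset E}D_i^+(u,t)$, and we integrate over $I'$. ∎

## 4. Power-law interactions

*Image model.* We now fix a familiar model and let the surroundings be arbitrary, as they are when a patch borders on other textures. Let $d\ge1$, $\Omega=\{-1,1\}$, $\beta>0$ and $\alpha>d$, and put $\gamma=\alpha-d$. Surroundings $\xi\in\{-1,1\}^{S\setminus S_n}$ act on the picture through
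$$\varphi_\xi(v)=\sum_{t\notin S_n}\xi_t|v-t|^{-\alpha},$$
where $|\cdot|$ is the Euclidean norm. The picture has distribution
$$\Pi_{\theta,\xi}(x)\ \propto\ \exp\Big\{\beta\sum_{\{s,t\}\subset S_n}\frac{x_sx_t}{|s-t|^\alpha}+\sum_{s\in S_n}(\theta+\beta\varphi_\xi(s))x_s\Big\},$$
the first sum being over pairs of distinct sites. The constants $\alpha$ and $\beta$ are known, while $\theta$ and $\xi$ are not.

**THEOREM 2 (EXACT MINIMAX RATE).** *There are constants $c,C>0$, depending only on $d,\alpha,\beta$, such that for all large $n$*
$$c\{n^{-d/2}+(n\log n)^{-\gamma}\}\ \le\ \inf_{\hat\theta_n}\ \sup_{|\theta|\le1,\ \xi}E_{\theta,\xi}|\hat\theta_n-\theta|\ \le\ C\{n^{-d/2}+(n\log n)^{-\gamma}\}.$$

REMARKS. (1) There is no restriction on the temperature. The second term dominates precisely when $\alpha<3d/2$.

(2) In that range, pseudolikelihood on $B=S_{\lfloor n/2\rfloor}$ with the unseen spins omitted is not optimal. Take $\theta=0$ and $\xi\equiv1$, so that $\beta\varphi_\xi\ge2cn^{-\gamma}$ on $B$. In the notation of the Proposition, $L'(cn^{-\gamma})\ge\sum_Bg_s+c'n^{-\gamma}|B|$, which is positive with probability tending to one. The error is then at least $cn^{-\gamma}$.

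(3) Unlike Theorem 1, this lower bound uses specially chosen surroundings. We do not determine the best rate for stationary Gibbs states under a power-law bound on the potential.

(4) That distant data can imitate a prescribed interior profile is familiar for the fractional Laplacian [11]. The pairing of Chebyshev polynomials with moment matching, and the resulting gain of a logarithm, parallels the estimation of unseen species [19]. The rounding in Lemma 6 is the linear-algebra device of discrepancy theory [1].

PROOF OF THEOREM 2. Write $\langle f\rangle_r$ for the mean of $f$ over the sphere $|v|=r$. Two lemmas are needed. The first removes the influence of the surroundings out to a distance of order $nK$.

**LEMMA 5.** *Let $\gamma<d/2$. For each integer $K\ge d$ there are radii $\rho_i\in[0,1/2]$ and weights $w_i$, $0\le i\le2K$, with $\sum_iw_i=1$ and $\sum_i|w_i|\le C^K$, such that for all $n$ and $\xi$*
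$$\Big|\sum_iw_i\langle\varphi_\xi\rangle_{n\rho_i}\Big|\le C(nK)^{-\gamma}.$$

**LEMMA 6.** *For large $n$ there are surroundings $\xi^+,\xi^-$ and a number $\delta_n\asymp(n\log n)^{-\gamma}$ such that*
$$\sum_{s\in S_n}|\varphi_{\xi^+}(s)-\varphi_{\xi^-}(s)-\delta_n|\to0 .$$

*Upper bound.* We apply the Proposition with $\Psi=x_0$ and $I=[-2,2]$, using the surrogate that omits the spins outside $S_n$. On the cube $[-3n/4,3n/4]^d$,
$$|\varphi_\xi|\le Cn^{-\gamma},\qquad|\nabla\varphi_\xi|\le Cn^{-\gamma-1}.$$
If $\gamma\ge d/2$, the choice $B=S_{\lfloor n/2\rfloor}$ already gives error $O(n^{-d/2})$.

If $\gamma<d/2$, fix $\epsilon>0$ with $(1-\epsilon)d/2\ge\gamma+\epsilon$, and put $f(v)=\theta+\beta\varphi_\xi(v)$. For $|v|\le n/2$, let $\hat f(v)$ be the pseudolikelihood estimate from the cube of radius $\lfloor n^{1-\epsilon}\rfloor$ about a site nearest to $v$. The Proposition, with $\theta_0=f(v)$, gives
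$$E|\hat f(v)-f(v)|\le Cn^{-\gamma-\epsilon}.$$
By Lemma 5, the estimator $\hat\theta_n=\sum_iw_i\langle\hat f\rangle_{n\rho_i}$ satisfies
$$E|\hat\theta_n-\theta|\le C(nK)^{-\gamma}+C^Kn^{-\gamma-\epsilon}.$$
Take $K=\lfloor c\log n\rfloor$, with $c$ so small that $C^K\le n^{\epsilon/2}$.

*Lower bound.* By Lemma 6, the ratio of $\Pi_{0,\xi^+}$ to $\Pi_{\beta\delta_n,\xi^-}$ tends to one uniformly over pictures. Since $|\hat\theta_n|+|\hat\theta_n-\beta\delta_n|\ge\beta\delta_n$, one of the two risks is at least $(1/2-o(1))\beta\delta_n$.

For the other term, fix $\xi$ and cut $[-1,1]$ into $k=\lceil4\sqrt N\rceil$ equal intervals. The mean of $\sum_sX_s$ increases with $\theta$ and lies in $[-N,N]$. Across one of the intervals it therefore increases by at most $2N/k$. The symmetrized Kullback–Leibler divergence between the endpoint distributions equals this increase times $2/k$, and so is at most $1/4$. By Pinsker's inequality their total variation distance is below $1/2$. Hence one of the two risks is at least $c/k\ge c'n^{-d/2}$. ∎

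Both lemmas use the expansion
$$\big\langle|\cdot-t|^{-\alpha}\big\rangle_r=\sum_{k\ge0}c_k\,r^{2k}|t|^{-\alpha-2k}\quad(r<|t|),\qquad c_k=\frac{(\alpha/2)_k\,(\gamma/2+1)_k}{(d/2)_k\,k!},\tag{4.1}$$
where $(a)_k$ is the rising factorial. This is Pizzetti's mean value formula $\langle f\rangle_r=\sum_kr^{2k}\Delta^kf(0)/\{4^kk!(d/2)_k\}$, combined with $\Delta|v|^{-a}=a(a+2-d)|v|^{-a-2}$. We have $c_0=1$ and $c_k\ge1$, and $c_k$ grows at most polynomially.

PROOF OF LEMMA 5. Let $j=\lfloor K/d\rfloor$. Define a polynomial $q(u)=\sum_kq_ku^k$, of degree at most $K$, by
$$q(\sin^2\vartheta)=\Big(\frac{\sin j\vartheta}{j\sin\vartheta}\Big)^{2d}.$$
Then $q(0)=1$, and $|q(u)|\le\min\{1,(j^2u)^{-d}\}$ on $(0,1]$.

Consider the Lagrange basis polynomials for the nodes $i/2K$, $0\le i\le2K$. The absolute coefficients of the $i$th one sum to at most
$$\frac{2^{2K}(2K)^{2K}}{i!\,(2K-i)!}\le(4e)^{2K}.$$
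So the inverse Vandermonde matrix for these nodes has entries at most $C^K$. In particular $|q_k|\le C^K$.

For a constant $a\le1/2$, to be chosen, put $\rho_i=a\sqrt{i/2K}$. Determine the weights from
$$c_k\sum_iw_i\rho_i^{2k}=q_k,\qquad0\le k\le2K.$$
The equation for $k=0$ says that $\sum_iw_i=1$. Because $q_k=0$ for $k>K$, we have $\sum_i|w_i|\le C_1^Ka^{-2K}$, with $C_1\ge1$ independent of $a$. Enlarge $C_1$ so that also $c_k\le C_1^k$, and then fix $a$ with $C_1^3a^2\le1/2$. This gives
$$\sum_{k>2K}c_k\Big|\sum_iw_i\rho_i^{2k}\Big|\le C_1^Ka^{-2K}(C_1a^2)^{2K}\le2^{-K}.$$
By (4.1), the quantity in the lemma is at most
$$\sum_{t\notin S_n}|t|^{-\alpha}\big\{|q(n^2/|t|^2)|+2^{-K}\big\}\le\sum_{t\ne0}|t|^{-\alpha}\min\Big\{1,\Big(\frac{|t|}{nj}\Big)^{2d}\Big\}+C2^{-K}n^{-\gamma}.$$
Splitting the sum at $|t|=nj$ bounds the right side by $C(nK)^{-\gamma}$. ∎

PROOF OF LEMMA 6. We first find a bounded density on $\mathbb R^d$ whose field is nearly constant on $S_n$. We then move it onto the lattice and round it. Put $K=\lceil(d+1)\log_2n\rceil$, $L=8\sqrt d\,n$ and $\omega=\gamma/2$.

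The polynomial
$$p_K(u)=\frac{u^{-\omega}}{K!}\frac{d^K}{du^K}\{u^{K+\omega}(1-u)^K\}$$
is the Jacobi polynomial $P_K^{(\omega,0)}(1-2u)$. Since $\omega>0$, its largest absolute value on $[0,1]$ is $p_K(0)=\binom{K+\omega}K$ (see [18, Theorem 7.32.1]). Put $g=p_K/p_K(0)$. Integrating by parts $K$ times gives
$$\int_0^1g(u)u^{\omega+k-1}\,du=0,\qquad1\le k\le K,$$
and
$$\int_0^1g(u)u^{\omega-1}\,du=\binom{K+\omega}K^{-1}\int_0^1u^{\omega-1}(1-u)^K\,du\asymp K^{-\gamma}.$$

Let $F(z)=g(L^2/|z|^2)$ for $|z|\ge L$, and $F(z)=0$ otherwise. Then $|F|\le1$. For $s\in S_n$ we have $|s|\le L/8$. Polar coordinates and (4.1) give, with a constant $C_d>0$,
$$\int F(z)|s-z|^{-\alpha}dz=C_dL^{-\gamma}\sum_kc_k\Big(\frac{|s|}L\Big)^{2k}\int_0^1g(u)u^{\omega+k-1}du=b_n+O(2^{-K}).$$
Here $b_n\asymp(nK)^{-\gamma}$ is the term $k=0$, which does not depend on $s$.

Next let $l_t(z)$ be the tensor-product Lagrange weights for interpolation at $z$ from the nodes $t\in\lfloor z\rfloor+\{0,\dots,d\}^d$, with $l_t(z)=0$ for other $t$. These weights are bounded, and they reproduce polynomials of degree at most $d$. Taylor's theorem gives, for $|z|\ge L$ and $s\in S_n$,
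$$\sum_tl_t(z)|s-t|^{-\alpha}=|s-z|^{-\alpha}+O(|z|^{-\alpha-d-1}).$$
Put $y_t=c_*\int F(z)l_t(z)\,dz$, with $c_*=c_*(d)>0$ so small that $|y_t|\le1$. For large $n$, $y_t$ vanishes outside $\mathcal T=\{t\in S:|t|\ge L/2\}$. Uniformly in $s\in S_n$,
$$\sum_{t\in\mathcal T}y_t|s-t|^{-\alpha}=c_*b_n+O(n^{-d-1}).\tag{4.2}$$

It remains to round. For $s\in S_n$ and $t\in\mathcal T$ we have $|s|\le|t|/4$. The function $w\mapsto|ws-t|^{-\alpha}$ extends analytically to the complex disc $|w|\le2$, where it is bounded by $2^\alpha|t|^{-\alpha}$. By Cauchy's estimate, $|s-t|^{-\alpha}$ differs from its Taylor polynomial in $s$ of degree $K$ by at most $C2^{-K}|t|^{-\alpha}$. This polynomial has at most $D=(K+1)^d$ coefficients $a_1(t),a_2(t),\dots$, each absolutely summable over $\mathcal T$.

Consider the set of $y'\in[-1,1]^{\mathcal T}$ satisfying
$$\sum_ty'_ta_i(t)=\sum_ty_ta_i(t)\quad\text{for all }i.$$
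It is nonempty, convex, and compact in the product topology, so it has an extreme point. An extreme point has at most $D$ coordinates in $(-1,1)$. Otherwise $D+1$ such coordinates could be moved in two opposite directions while preserving the equations.

Round these coordinates to $\pm1$, and call the result $\xi$. Replacing $y$ by $\xi$ changes the left side of (4.2) by
$$O(2^{-K}+Dn^{-\alpha})=o(n^{-d}).$$
Finally, let $\xi^\pm=\pm\xi$ on $\mathcal T$, and let $\xi^\pm=1$ at the remaining sites outside $S_n$. The lemma holds with $\delta_n=2c_*b_n$. ∎
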